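# Sharp Error Bounds for Matrix Completion under Arbitrary Linear Transformations

Claude

*Autonomous unpublished manuscript*

## Abstract

Many image restoration methods minimize the nuclear norm of a linearly transformed image. Li, He, Yuan, Sun and Zhao bounded the error of this model, assuming that a dual certificate exists and that the transformation has a diagonal Gram matrix. Their bound grows with the dimension and with the condition number of the transformation. For randomly observed entries, we give a guarantee for the same estimator that allows non-orthogonal, ill-conditioned and singular transformations. A deterministic coherence condition replaces their assumptions, and the new error bound is attained up to an absolute constant. For every bank of finite filters, the condition follows from ordinary incoherence of the filtered images. For the differential filter used by Li et al., which their theorem excludes, we show that the worst-case sampling rate for incoherent rank-$r$ filtered images of size $n\times n$ is $(r/n)^{1/3}$, up to logarithms.

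## 1. Introduction

Low-rank matrix completion estimates a matrix from a few of its entries. In imaging, the low rank often appears only after patches are regrouped or the image is filtered. Matrix completion under multiple linear transformations (MCMT) [1] covers these cases by minimizing $\|\mathcal Q(X)\|_*$ for a linear map $\mathcal Q$.

The main theorem of [1] bounds the error by a quantity of order $\mathrm{cond}(\mathcal Q)\sqrt{n/p}\,\delta$, where $\delta$ is the noise level and $p$ plays the role of the sampling rate. It leaves three problems open. It assumes a dual certificate, so it does not tell how many entries are needed. It requires $\mathcal Q^\star\mathcal Q$ to be diagonal, which fails for the filter in the experiments of [1]. Finally, for that filter the factor $\mathrm{cond}(\mathcal Q)\sqrt n$ is of order $n^{5/2}$.

We address all three problems when the entries are observed independently and the noise is arbitrary. Our contributions are as follows.

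- For an arbitrary $\mathcal Q$, we prove stable recovery at sampling rate $p\gtrsim\nu\log(\text{dimension})$, where $\nu$ is a deterministic coherence parameter. The error bound is sharp (Theorem 1, Proposition 1).
- For every finite filter bank, we replace $\mathrm{cond}(\mathcal Q)\sqrt n$ by $\sqrt r/\tau$. Here $\tau$ depends on the distribution of the singular values of $\mathcal Q$, and some of them may be tiny or zero. The mean absolute error is at most a constant times the noise per observed entry (Theorem 2).
- For the filter of [1], we determine the sampling rate up to logarithms (Corollary 2, Proposition 2).

### 1.1. Related works

We begin with $\mathcal Q=\mathcal I$. The bound of [1] extends that of Candès and Plan [2]. After the work of Gross [3] and Chen [4], exact recovery at the optimal rate under standard incoherence was proved by Yan et al. [5] and Hariri [6]. Our theorem recovers that rate, and we claim no novelty for this case. Smaller errors are known for random noise [7]. Krahmer and Stöger [8] showed that, under adversarial noise, feasible points with small objective can have a dimension-dependent error. Proposition 1 adapts their bad direction and applies to the minimizers themselves.

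Other transformations have been treated under structural restrictions. Gross [3] considers orthonormal bases, Chen and Chi [9] Hankel liftings, and Wang et al. [10] a specific first-difference regularizer for tensors. The closest general sampling theorem is that of Tasissa and Lai [11] for non-orthogonal bases. It corresponds to an injective $\mathcal Q$, and its sample size has two logarithms and grows with norms of an inverse Gram matrix. Fadili et al. [12] allow any $\mathcal Q$, but assume a certificate and restricted injectivity. We replace the exact dual basis of [11] by an approximate one, which is what admits singular transformations.

Several of our tools are borrowed. Symmetrization and contraction [13] for weighted $\ell_1$ norms are familiar from $\ell_1$ row sampling [14]. Control through row and column norms is due to Chen [4]. The function $\theta$ of Section 3.2 is an average ridge leverage score [15]. The additional step here is to let the weights depend monotonically on both the sample and an independent copy of it.

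## 2. Preliminaries

### 2.1. Notation

Let $\mathcal Q:\mathbb R^{m_1\times m_2}\to\mathbb R^{n_1\times n_2}$ be linear, with adjoint $\mathcal Q^\star$. We identify its domain with $\mathbb R^N$, where $N=m_1m_2$, and write $e_a$ for the standard basis. Put
$$D=N+n_1+n_2,\qquad L=\log D.$$
The operator, nuclear and Euclidean norms are $\|\cdot\|_2$, $\|\cdot\|_*$ and $\|\cdot\|_F$. The norms $\|\cdot\|_1$ and $\|\cdot\|_\infty$, the square $g^2$ of an array, and inequalities between arrays are entrywise.

The target $M_0$ is fixed, and $\mathcal Q(M_0)=U\Sigma V^\top$ is a compact SVD of rank $r\ge1$. Define
$$\mathcal P_{T^\perp}Z=(I-UU^\top)Z(I-VV^\top),\qquad \mathcal P_T=\mathcal I-\mathcal P_{T^\perp},$$
$$\mathcal W=\mathcal P_{T^\perp}\mathcal Q,\qquad \phi(H)=\|\mathcal WH\|_*,\qquad g=\mathcal Q^\star(UV^\top).$$
Each entry belongs to the observed set $\Omega$ independently with probability $p$. The map $\mathcal P_\Omega$ sets the other entries to zero.

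### 2.2. The MCMT model

Given $Y$ with $\|\mathcal P_\Omega(Y-M_0)\|_F\le\delta$, let $\hat M$ solve
$$\min_X\|\mathcal Q(X)\|_*\quad\text{s.t.}\quad\|\mathcal P_\Omega(X-Y)\|_F\le\delta.\tag{1}$$
A sum $\sum_{k=1}^K\|\mathcal Q_k(X)\|_*$ is the case $\mathcal Q(X)=\mathrm{diag}(\mathcal Q_1(X),\dots,\mathcal Q_K(X))$.

Theorem 1 of [1] assumes $\ker\mathcal Q\cap\ker\mathcal P_\Omega=\{0\}$ and the following:

- (i) $\mathcal Q^\star(UV^\top+R_\Lambda)$ is supported on $\Omega$ for some $R_\Lambda\in T^\perp$ with $\|R_\Lambda\|_2<1$;
- (ii) $\mathcal P_T\mathcal Q\mathcal P_\Omega\mathcal Q^\star\mathcal P_T\succeq p_0\mathcal P_T$ for some $p_0>0$;
- (iii) $\mathcal Q^\star\mathcal Q$ is diagonal.

Its conclusion is
$$\|\hat M-M_0\|_F\le\frac{2\delta\,\mathrm{cond}(\mathcal Q)}{1-\|R_\Lambda\|_2}\sqrt{\frac{\min\{n_1,n_2\}(p_0+\|\mathcal Q\|_2^2)}{p_0}},\tag{2}$$
where $\mathrm{cond}(\mathcal Q)$ is the ratio of the extreme nonzero singular values. Under random sampling, the operator in (ii) has mean at most $p\|\mathcal Q\|_2^2\mathcal P_T$. We therefore compare with (2) at $p_0=p\|\mathcal Q\|_2^2$.

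### 2.3. Examples of $\mathcal Q$

**Example 1 (Regrouping).** Patch grouping and tensor unfolding copy entries to new positions. They satisfy (iii).

**Example 2 (Differential filtering).** Let $\nabla$ be the $n\times n$ circular difference matrix. Up to scaling, the experiments of [1] use $\mathcal Q(X)=\frac14\nabla X\nabla^\top$. Its singular values are $|\sin(\pi j/n)\sin(\pi k/n)|$. It violates (iii), has a kernel of dimension $2n-1$, and has condition number of order $n^2$.

## 3. Identifiability

We first treat a general transformation. We then specialize to multiple filters, and finally give lower bounds.

### 3.1. Single linear transformation

For any linear map $\mathcal B:\mathbb R^N\to\mathbb R^{n_1\times n_2}$, put
$$B_a=\mathcal Be_a,\qquad \mathcal R=\mathcal I-\mathcal W^\star\mathcal B,\qquad S_{ab}=\mathcal R_{ab}^2.$$
Every entry of a matrix $H$ then splits as
$$H_a=\langle B_a,\mathcal WH\rangle+\langle\mathcal Re_a,H\rangle.\tag{3}$$
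The objective will control the first term, and the observations will control the second.

**Definition 1 (Splitting).** Let $\nu\ge1/N$ and $w\in[0,\infty)^N$. The pair $(\mathcal B,w)$ is a *$\nu$-splitting* if

- (a) $|\mathcal R_{ab}|\le\nu$ for all $a,b$, and all row and column sums of $S$ are at most $\nu$;
- (b) $w\ge g^2$ and $Sw\le\nu w$;
- (c) $\|\sum_aw_aB_aB_a^\top\|_2\le\nu$, $\|\sum_aw_aB_a^\top B_a\|_2\le\nu$, and $\|w\|_\infty\max_a\|B_a\|_2^2\le\nu^2$.

For such a pair, set
$$\varrho^2=\|w\|_1+\|w\|_\infty/\nu,\qquad \kappa=\min\Big\{\|\mathcal B\|_2,\ \sqrt L\max_a\|B_a\|_F\Big\}.$$

**Lemma 1.** *Suppose that a $\nu$-splitting exists and $p\ge3\cdot10^4\,\nu L$. With probability at least $1-D^{-3}$, all $H$ satisfy*
$$\|H\|_F\le\frac{10}{\sqrt p}\big(\|\mathcal P_\Omega H\|_F+\kappa\,\phi(H)\big),\tag{4}$$
$$\sum_a\sqrt{w_a}\,|H_a|\le\frac12\phi(H)+\frac{6\varrho}{\sqrt p}\|\mathcal P_\Omega H\|_F.\tag{5}$$

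The proof is in Supplement A. Our main result follows from it.

**Theorem 1 (Error bound for an arbitrary $\mathcal Q$).** *Suppose that a $\nu$-splitting exists and $p\ge3\cdot10^4\,\nu L$. With probability at least $1-D^{-3}$, the following holds for all $\delta\ge0$ and all $Y$ with $\|\mathcal P_\Omega(Y-M_0)\|_F\le\delta$. Problem (1) has a solution, and every solution obeys*
$$\|\hat M-M_0\|_F\le\frac{20\,\delta}{\sqrt p}\Big(1+\frac{12\,\kappa\varrho}{\sqrt p}\Big),\qquad \sum_a\sqrt{w_a}\,|(\hat M-M_0)_a|\le\frac{24\,\varrho\,\delta}{\sqrt p}.\tag{6}$$
*In particular, recovery is exact when $\delta=0$.*

*Proof.* Let $\|\mathcal Q(M_0+H)\|_*\le\|\mathcal Q(M_0)\|_*$. The subgradient inequality for the nuclear norm gives $\langle g,H\rangle+\phi(H)\le0$. Hence $\phi(H)\le\sum_a\sqrt{w_a}|H_a|$ by (b). Inequalities (5) and (4) now give
$$\sum_a\sqrt{w_a}|H_a|\le\frac{12\varrho}{\sqrt p}\|\mathcal P_\Omega H\|_F,\qquad \|H\|_F\le\frac{10}{\sqrt p}\Big(1+\frac{12\kappa\varrho}{\sqrt p}\Big)\|\mathcal P_\Omega H\|_F.\tag{7}$$
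The matrix $M_0$ is feasible, and every feasible $M_0+H$ has $\|\mathcal P_\Omega H\|_F\le2\delta$. Thus the feasible points with objective at most that of $M_0$ form a nonempty compact set, and all of them satisfy (6). □

We comment first on the hypothesis. It does not involve $\Omega$, and the estimator does not use $\mathcal B$ or $w$. Condition (a) holds whenever $0\preceq\mathcal R\preceq\mathcal I$ has diagonal at most $\nu$. One choice available for every $\mathcal Q$ is $\mathcal B=\mathcal W(\mathcal W^\star\mathcal W+\tau^2\mathcal I)^{-1}$ with $\tau>0$ and $w_a=\|g\|_\infty^2$. Since $\|\mathcal B\|_2\le1/\tau$, it gives
$$\nu=\max\Big\{\max_a\big[\tau^2(\mathcal W^\star\mathcal W+\tau^2\mathcal I)^{-1}\big]_{aa},\ \frac{\max\{n_1,n_2\}\|g\|_\infty^2}{\tau^2},\ \frac{\|g\|_\infty}{\tau},\ \frac1N\Big\}.$$

Assumptions (ii) and (iii) are not needed, and the other two assumptions of [1] become conclusions. The kernel condition follows from (4). By (5), $|\langle g,H\rangle|\le\frac12\|\mathcal WH\|_*$ on $\ker\mathcal P_\Omega$, so the Hahn–Banach theorem gives (i) with $\|R_\Lambda\|_2\le\frac12$.

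We next compare the two error bounds when (iii) does hold.

**Corollary 1.** *Let $\mathcal Q^\star\mathcal Q$ be diagonal and invertible, and put $A_a=\mathcal Qe_a/\|\mathcal Qe_a\|_F$. Let $\eta=\max_a|\langle A_a,UV^\top\rangle|$, and let $\chi$ be the larger of $\|\sum_aA_aA_a^\top\|_2$ and $\|\sum_aA_a^\top A_a\|_2$. Set*
$$\nu=2\max\Big\{\max_a\|\mathcal P_TA_a\|_F^2,\ \eta,\ \chi\eta^2,\ 1/N\Big\}.$$
*If $p\ge3\cdot10^4\nu L$, then with probability at least $1-D^{-3}$,*
$$\|\hat M-M_0\|_F\le\frac{20\,\delta\,\mathrm{cond}(\mathcal Q)}{\sqrt p}\Bigg(1+12\sqrt{\frac{\min\{3r,\,2\nu n_1,\,2\nu n_2\}}{p}}\Bigg).$$

*Proof.* Write $\mathcal Q=\mathcal A\Delta$, where $\mathcal Ae_a=A_a$ is an isometry and $\Delta$ is diagonal. Consider the transformation $\mathcal A$ with target $\Delta M_0$, and take $\mathcal B=\mathcal A$. Then $\kappa\le1$, and $\mathcal R=\mathcal A^\star\mathcal P_T\mathcal A$ is a positive semidefinite contraction with diagonal at most $\nu/2$.

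The weights $w=\sum_{j\ge0}(S/\nu)^jg^2$ satisfy (b), with $\|w\|_1\le2r$ and $\|w\|_\infty\le2\eta^2\le\min\{r\nu,\nu^2\}$. Hence (c) holds. Taking traces in (c) gives $\|w\|_1\le\nu\min\{n_1,n_2\}$. Thus $\varrho^2\le\min\{3r,2\nu n_1,2\nu n_2\}$. Apply (7) to $\Delta(\hat M-M_0)$. □

The ratio of this bound to (2) is $O\big(\sqrt{\nu/p}+\min\{n_1,n_2\}^{-1/2}\big)$. It tends to zero with the dimensions throughout the permitted range of $p$.

### 3.2. Extension to multiple filters

Let $\mathcal Q_1,\dots,\mathcal Q_K$ be circular convolutions of $n\times n$ images, $n\ge2$, with taps in an $\ell\times\ell$ window. Let $\mathcal Q$ be their block-diagonal concatenation, scaled so that $\|\mathcal Q\|_2\le1$. Denote its singular values, zeros included, by $\sigma_1,\dots,\sigma_N$, and put
$$\theta(\tau)=\frac1N\sum_j\frac{\tau^2}{\tau^2+\sigma_j^2}.$$
This is a smoothed fraction of the singular values below $\tau$.

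Let $\gamma$ be the largest squared norm of a row of $U$ or $V$. For one filter, $\gamma=\mu r/n$ with the standard incoherence parameter $\mu$. The matrices $UU^\top$ and $VV^\top$ are block diagonal, so $\gamma\ge1/n$ and $r\le Kn\gamma$.

**Theorem 2 (Error bound for filter banks).** *There is a constant $C$, depending only on $K$ and $\ell$, with the following property. Suppose that*
$$\gamma^{1/3}\le\tau\le1,\qquad p\ge C\big(\theta(\tau)+\gamma/\tau^2\big)\log n.$$
*Then, with probability at least $1-n^{-6}$, for all $\delta$ and $Y$ as in Theorem 1, every solution of (1) obeys*
$$\|\hat M-M_0\|_F\le\frac C\tau\sqrt{\frac rp}\,\delta,\qquad \frac{\|\hat M-M_0\|_1}{N}\le\frac{C\delta}{\sqrt{pN}}.\tag{8}$$

The second bound compares the mean absolute error with the root-mean-square noise level per observed entry. It contains neither the rank nor any measure of conditioning. No restriction is placed on where the frequency responses vanish.

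**Corollary 2.**

1. *For the filter of Example 2, (8) holds with $\tau=cp/\log^2n$ whenever $p\ge C\gamma^{1/3}\log^2n$. Here $c$ and $C$ are absolute constants.*
2. *For any fixed bank containing a nonzero filter, let $\alpha=2/(4\ell+1)$. Then (8) holds with $\tau=(cp/\log n)^{1/\alpha}$ whenever $p\ge C\gamma^{\alpha/3}\log n$. Here $c$ and $C$ depend only on the taps.*

Both statements have the probability given in Theorem 2. The proofs are in Supplement B. For Example 2 at a fixed sampling rate, the error is $O(\sqrt r\,\delta\log^2n)$. Formula (2), if it applied, would give order $n^{5/2}\delta$.

### 3.3. Tightness

When $\kappa\le1$ and $\varrho^2=O(r)$, Theorem 1 gives error $O(\sqrt r\,\delta/p)$. This order cannot be improved, even for isometries.

**Proposition 1.** *Fix $0<p\le\frac12$ and $r\ge10^4$. There is a sequence of isometries $\mathcal Q$ and targets $M_0$, with $\mathcal Q(M_0)$ of rank $r$, having splittings with $\nu L\to0$, $\kappa\le1$ and $\varrho^2\to r$, such that the following holds with probability tending to one. For some $Y$ with $\|\mathcal P_\Omega(Y-M_0)\|_F=\delta=1$, every solution of (1) satisfies*
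$$\|\hat M-M_0\|_F\ge\frac{\sqrt r\,\delta}{200\,p}.$$

The exponent $1/3$ in the first part of Corollary 2 is also optimal.

**Proposition 2.** *Consider the filter of Example 2, an even $r$ with $2\le r\le n/4$, and $4/n\le p\le1$. There is a target $M_0$, with $\mathcal Q(M_0)$ of rank $r$ and $\gamma=r/n$, that solves the noiseless problem (1) with probability at most $C\sqrt{p^3/\gamma}\,\log n$.*

Thus success with constant probability requires $p\gtrsim\gamma^{1/3}\log^{-2/3}n$. The proofs are in Supplements C and D.

## 4. Conclusion

Under independent sampling, MCMT is stable without orthogonality or injectivity of the transformation, and without an assumed certificate. The general error bound is sharp up to a constant, and the sampling rate for the differential filter of [1] is sharp up to logarithms. We do not claim that Theorem 2 gives the best rate for every individual filter bank. Masks that delete whole rows or columns lie outside our sampling model.

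# Supplementary material

## A. Proof of Lemma 1

Put $t=9L$. The hypotheses imply $p\ge3328\,\nu t$, $p\ge1/D$ and $D\ge3\cdot10^4$.

### A.1. Two known tools

For fixed symmetric $A$ and random symmetric $X$, Corollary 3.3 of [16] states that
$$\mathbb E\operatorname{tr}e^{A+X}\le\operatorname{tr}\exp(A+\log\mathbb Ee^X).$$
Let $X_j$ be adapted and $Y_j$ predictable symmetric $k\times k$ matrices with $\mathbb E_{j-1}e^{X_j}\preceq e^{Y_j}$. Iteration and operator monotonicity of the logarithm give
$$\mathbb E\operatorname{tr}\exp\sum_j(X_j-Y_j)\le k.\tag{9}$$

Let $\zeta_j$ be independent Bernoulli($p$) variables, and let $0\preceq A_j\preceq RI$ depend only on $\zeta_1,\dots,\zeta_{j-1}$. On $[0,1]$ we have $e^x\le1+2x$ and $e^{-x}\le1-x/2$. By (9) and Markov's inequality, each of the following fails with probability at most $ke^{-t}$:
$$\sum_j\zeta_jA_j\preceq2p\sum_jA_j+RtI,\qquad \sum_j\zeta_jA_j\succeq\frac p2\sum_jA_j-RtI.\tag{10}$$

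The contraction principle [13, Theorem 4.12] gives, for independent signs $\epsilon_a$, a bounded set $E$ of vectors and $s>0$,
$$\mathbb E\exp\Big(\frac s2\sup_{x\in E}\Big|\sum_a\epsilon_a|x_a|\Big|\Big)\le\mathbb E\exp\Big(s\sup_{x\in E}\Big|\sum_a\epsilon_ax_a\Big|\Big).\tag{11}$$

### A.2. Proof of (4)

Apply the lower bound in (10) to the outer products of the vectors $\mathcal Re_a$, whose squared norms are at most $\nu$. For all $H$, this gives
$$\|\mathcal R^\star H\|_F\le\sqrt{2/p}\,\|\mathcal P_\Omega\mathcal R^\star H\|_F+\tfrac12\|H\|_F.$$
By (3), $\|H-\mathcal R^\star H\|_F\le\|\mathcal B\|_2\phi(H)$. Therefore
$$\|H\|_F\le5p^{-1/2}\big(\|\mathcal P_\Omega H\|_F+\|\mathcal B\|_2\phi(H)\big).$$

Next let $b=\max_a\|B_a\|_F$, which we may assume positive. The vectors $(\mathcal Re_a,\sqrt\nu B_a/b)$ have squared norms at most $2\nu$ and span at most $N$ dimensions. Their inner products with $(H,b\mathcal WH/\sqrt\nu)$ are $H_a$. Thus (10) gives
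$$\|\mathcal P_\Omega H\|_F^2\ge\frac p2\|H\|_F^2-2t\big(\nu\|H\|_F^2+b^2\phi(H)^2\big)\ge\frac p4\|H\|_F^2-18Lb^2\phi(H)^2.$$
The two estimates prove (4), with failure probability at most $2De^{-t}$.

### A.3. Weights that depend on the sample

Let $\omega$ be the indicator of $\Omega$, let $\omega'$ be an independent copy, and put $\bar\omega=\omega+\omega'$. With $\lambda=1/(26p\nu)$, define for $x\in[0,\infty)^N$
$$v(x)=\sum_{k\ge0}\big(\lambda S\operatorname{diag}(x)\big)^kw\in[0,\infty]^N.$$
This function is nondecreasing in $x$. When it is finite, it satisfies
$$v(x)=w+\lambda S\operatorname{diag}(x)v(x).\tag{12}$$

**Lemma 2.** *Let $\Gamma_a=\operatorname{diag}(B_aB_a^\top,B_a^\top B_a)$. With probability at least $1-2De^{-t}$, the vector $v=v(\bar\omega)$ satisfies*
$$\|v\|_\infty\le2\|w\|_\infty,\qquad \Big\|\sum_a\bar\omega_av_a\Gamma_a\Big\|_2\le24p\nu,\qquad \sum_a\bar\omega_av_a\le16p\varrho^2.\tag{13}$$

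*Proof.* Call $x\ge0$ *admissible* if all entries of $Sx$ and $S^\top x$ are at most $13p\nu$. Then $\lambda S\operatorname{diag}(x)$ and $\lambda S^\top\operatorname{diag}(x)$ have row sums at most $\frac12$. In particular, $\|v(x)\|_\infty\le2\|w\|_\infty$.

By (a) and the scalar case of (10), all entries of $S\bar\omega$ and $S^\top\bar\omega$ are at most $4p\nu+\nu^2t\le5p\nu$, except with probability $2Ne^{-t}$. On this event, which we call $\mathcal E$, every $0\le x\le\bar\omega+8p\mathbf 1$ is admissible. This proves the first assertion.

Let $G_a$ be any fixed positive semidefinite $k\times k$ matrices with norms at most $\beta$. Define
$$F(x)=\sum_ax_av_a(x)G_a=\sum_{j\ge0}\lambda^j\sum_{a_0,\dots,a_j}G_{a_0}x_{a_0}S_{a_0a_1}x_{a_1}\cdots S_{a_{j-1}a_j}x_{a_j}w_{a_j}.$$
For admissible $x$ and a coordinate $c$, put
$$F_c(x)=v_c(x)\sum_{j\ge0}\sum_a\big[(\lambda S^\top\operatorname{diag}x)^j\big]_{ca}G_a,\qquad \pi_c=\sum_{j\ge0}\big[(\lambda S\operatorname{diag}x)^j\lambda S\big]_{cc}.$$
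The row-sum bounds give $0\preceq F_c(x)\preceq4\beta\|w\|_\infty I$ and $\pi_c\le2\lambda\nu^2\le\frac18$.

Expand $F(x+se_c)$, and cut each path $a_0,\dots,a_j$ at the positions where the factor $s$ is chosen. The two end pieces sum to $F_c(x)$, and each intermediate piece sums to $\pi_c$. Hence
$$F(x+se_c)-F(x)=\sum_{i\ge1}s^i\pi_c^{i-1}F_c(x).$$
For $0\le s\le4$, it follows that
$$sF_c(x)\preceq F(x+se_c)-F(x)\preceq2sF_c(x).\tag{14}$$

List the entries of $\omega$ and $\omega'$ as $\zeta_1,\dots,\zeta_{2N}$, located at coordinates $c_1,\dots,c_{2N}$. Set
$$x^j=\sum_{i\le j}\zeta_ie_{c_i}+4p\sum_{i>j}e_{c_i},\qquad y^j=x^j-\zeta_je_{c_j}=x^{j-1}-4pe_{c_j}.$$
Let $A_j=F_{c_j}(y^j)$ if $y^j$ is admissible, and $A_j=0$ otherwise. Then $A_j$ depends only on $\zeta_1,\dots,\zeta_{j-1}$. On $\mathcal E$, both sides of (14) apply at $y^j$ and give
$$F(x^j)-F(x^{j-1})\preceq2(\zeta_j-2p)A_j.$$
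Here $x^0=8p\mathbf 1$ and $x^{2N}=\bar\omega$. Condition (b) gives $v(8p\mathbf 1)\le2w$. Summing over $j$ and applying (10), we obtain on $\mathcal E$, outside an event of probability $ke^{-t}$,
$$F(\bar\omega)\preceq16p\sum_aw_aG_a+8t\beta\|w\|_\infty I.$$
For $G_a=\Gamma_a$, condition (c) bounds the right side by $(16p\nu+8t\nu^2)I\preceq24p\nu I$. For $G_a=1$, it is at most $16p\varrho^2$. The total failure probability is at most $(2N+n_1+n_2+1)e^{-t}\le2De^{-t}$. □

### A.4. Symmetrization

Define
$$d_a=\min\{v_a(\bar\omega),2\|w\|_\infty\}^{1/2},\qquad \psi(H)=\phi(H)+\sum_ad_a|H_a|.$$
The weights $d_a$ are nondecreasing in $\bar\omega$, and $d_a\ge\sqrt{w_a}$.

Condition on a value of $\bar\omega$ satisfying (13). Then $d^2=v$ is fixed, and $\omega'_a-\omega_a=\epsilon_a\mathbf 1\{\bar\omega_a=1\}$ for independent signs $\epsilon_a$. Put $\xi=\sum_{\bar\omega_a=1}\epsilon_ad_ae_a$. By (12),
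$$\mathbb E_\epsilon(\mathcal R\xi)_b^2\le(S\operatorname{diag}(\bar\omega)v)_b\le26p\nu\,d_b^2.\tag{15}$$
In particular, $(\mathcal R\xi)_b=0$ whenever $d_b=0$.

Let $Z$ be the symmetric block-diagonal matrix whose blocks are
$$\begin{pmatrix}0&\mathcal B\xi\\(\mathcal B\xi)^\top&0\end{pmatrix}\quad\text{and the scalars}\quad(\mathcal R\xi)_b/d_b\quad(d_b>0).$$
By (3), $|\langle\xi,H\rangle|\le\|Z\|_2\psi(H)$. The matrix $Z$ has size at most $D$. It has the form $\sum_a\epsilon_aZ_a$, with $\sum_aZ_a^2\preceq26p\nu I$ by (13) and (15). Since $\mathbb Ee^{s\epsilon_aZ_a}\preceq e^{s^2Z_a^2/2}$, inequality (9) gives
$$\mathbb E_\epsilon e^{s\|Z\|_2}\le2De^{13p\nu s^2}.$$

Apply (11) to the bounded set $\{(d_aH_a)_{a:\bar\omega_a=1}:\psi(H)\le1\}$, with $s=1/(208\nu)$. Markov's inequality gives
$$\mathbb P_\epsilon\Big(\sup_{\psi(H)\le1}\sum_a(\omega'_a-\omega_a)d_a|H_a|>\frac p4\Big)\le2De^{-p/(3328\nu)}\le2De^{-t}.$$
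Also, (13) and Cauchy–Schwarz give $\sum_a\omega_ad_a|H_a|\le4\sqrt p\,\varrho\|\mathcal P_\Omega H\|_F$.

Consequently there is an event $\mathcal F$ of probability at most $4De^{-t}$ such that, for every outcome and every $H$,
$$\sum_a\omega'_ad_a|H_a|\le4\sqrt p\,\varrho\|\mathcal P_\Omega H\|_F+\frac p4\psi(H)+\mathbf 1_{\mathcal F}\sqrt{2N\|w\|_\infty}\,\|H\|_F.\tag{16}$$
On $\mathcal F$ itself, this uses only $d_a^2\le2\|w\|_\infty$.

### A.5. Proof of (5)

By Markov's inequality, $\mathbb P(\mathcal F\mid\omega)\le D^{-4}$ except with probability $4D^{-4}$. Fix an $\omega$ for which this bound and (4) both hold. The excluded probability is at most $4D^{-4}+2D^{-8}\le D^{-3}$.

Let $\bar d_a=\mathbb E[d_a\mid\omega]$. Since $d_a$ is nondecreasing in $\omega'_a$,
$$\mathbb E[\omega'_ad_a\mid\omega]=p\,\mathbb E[d_a\mid\omega,\omega'_a=1]\ge p\,\bar d_a.$$
For any $H$, averaging (16) over $\omega'$ and dividing by $p$ gives
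$$\frac34\sum_a\bar d_a|H_a|\le\frac14\phi(H)+\frac{4\varrho}{\sqrt p}\|\mathcal P_\Omega H\|_F+\frac{\sqrt{2N\|w\|_\infty}}{pD^4}\|H\|_F.$$
We have $\|w\|_\infty^{1/2}\le\varrho$, and (c) gives $\|w\|_\infty^{1/2}\kappa\le\sqrt{LD}\,\nu\le D$. By (4) and $p\ge1/D$, the last term is at most
$$15D^{-2}\big(\varrho\|\mathcal P_\Omega H\|_F+D\phi(H)\big)\le\tfrac18\big(\varrho\|\mathcal P_\Omega H\|_F+\phi(H)\big).$$
Since $\bar d_a\ge\sqrt{w_a}$, inequality (5) follows. □

## B. Proofs of Theorem 2 and Corollary 2

In the proof of Theorem 2, constants depend only on $K$ and $\ell$. Write $\theta=\theta(\tau)$ and $\nu_0=\theta+\gamma/\tau^2$. We construct a splitting with $\nu=O(\nu_0)$.

**A local approximate inverse.** Let $m=\lceil1/\tau\rceil$. The Fejér kernel defines a polynomial $f$ of degree $m-1$ through
$$f(\sin^2u)=\Big(\frac{\sin mu}{m\sin u}\Big)^2=\frac1m\sum_{|j|<m}\Big(1-\frac{|j|}m\Big)\cos2ju.$$
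For $x\in[0,1]$, these two expressions give
$$0\le f(x)\le\min\{1,\tau^2/x\},\qquad 1-f(x)\le2m^2x\le8x/\tau^2.$$
Let $f_1$ be the polynomial $(1-f(x))/x$, and set
$$\Pi=f(\mathcal Q^\star\mathcal Q),\qquad \mathcal B=\mathcal Qf_1(\mathcal Q^\star\mathcal Q).$$
Then $\mathcal R=\Pi+\mathcal Q^\star\mathcal P_T\mathcal B$.

We have $f(x)\le2\tau^2/(\tau^2+x)$ and $xf_1(x)^2\le9/(\tau^2+x)$. Both $\Pi$ and the blocks of $\mathcal B$ are convolutions, so
$$0\preceq\Pi\preceq\mathcal I,\qquad \Pi_{aa}\le2\theta,\qquad \|\mathcal B\|_2\le3/\tau,\qquad \|B_a\|_F^2\le9\theta/\tau^2.\tag{17}$$
By the degree bound, each $B_a$ has at most $C/\tau$ nonzero rows and columns.

**Condition (a).** A matrix $Z$ with at most $k$ nonzero columns satisfies
$$\|ZV\|_F^2\le k\gamma\|Z\|_F^2,\tag{18}$$
and likewise for rows and $U$. Since $\gamma\le\tau^3$, we obtain
$$\|\mathcal P_TB_a\|_F^2\le C\gamma\theta/\tau^3\le C\theta,\qquad \|\mathcal P_T\mathcal Qe_a\|_F^2\le C\gamma.$$
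Thus $\mathcal Q^\star\mathcal P_T\mathcal B$ has entries of size at most $C\sqrt{\gamma\theta}$, squared column norms at most $C\theta$, and squared row norms at most $C\gamma/\tau^2$. The corresponding quantities for $\Pi$ are at most $2\theta$. Hence (a) holds with $C\nu_0$.

**Row and column sums.** For a nonnegative $n\times n$ array $u$, let $|u|_{\rm rc}$ be its largest row or column sum. Fix a unit vector $x\in\mathbb R^{Kn}$. By translation invariance, $\|B_{(i,j)}^\top x\|_F$ does not depend on $j$. Therefore
$$\sum_au_a\|B_a^\top x\|_F^2\le\frac{|u|_{\rm rc}}n\sum_a\|B_a^\top x\|_F^2=\frac{|u|_{\rm rc}}n\sum_{l=1}^{Kn}\|\mathcal B^\star(xe_l^\top)\|_F^2\le\frac{9K}{\tau^2}|u|_{\rm rc}.\tag{19}$$
The same holds with $B_a$ in place of $B_a^\top$.

Let $\xi$ have independent centered entries with variances $u$. For a random matrix $Z$, let $[Z]$ be the largest expected squared norm of a row or column. Then $|Su|_{\rm rc}=[\mathcal R\xi]$.

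For a convolution $\mathcal C$, the norm of row $i$ of $\mathcal Ce_{(i',j')}$ depends only on $i-i'$. Summing first over $j'$ and then over $i'$, and arguing likewise for columns, gives $[\mathcal C\xi]\le\|\mathcal Ce_a\|_F^2|u|_{\rm rc}$. By (17),
$$[\Pi\xi]\le2\theta|u|_{\rm rc},\qquad [\mathcal B\xi]\le9\theta\tau^{-2}|u|_{\rm rc}.$$

Put $Z=\mathcal B\xi$, and write $\mathcal P_TZ=UU^\top Z(I-VV^\top)+ZVV^\top$. By (19), each row of the first term has expected squared norm at most $C\gamma\tau^{-2}|u|_{\rm rc}$. For row $i$ of the second term, (18) gives
$$\sum_au_a\|e_i^\top B_aV\|_F^2\le\frac{C\gamma}\tau[\mathcal B\xi]\le C\theta|u|_{\rm rc}.$$
Columns are treated symmetrically. Finally, $\mathcal Q^\star$ combines at most $K\ell^2$ shifts of diagonal blocks with coefficients bounded by one, so $[\mathcal Q^\star Z']\le C[Z']$ for every $Z'$. We conclude that
$$|Su|_{\rm rc}\le C\nu_0|u|_{\rm rc}.\tag{20}$$

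**Conditions (b) and (c).** Take $\nu=C'\nu_0$ with $C'$ large. By (a) and (20), the map $S/\nu$ reduces each of $\|\cdot\|_1$, $\|\cdot\|_\infty$ and $|\cdot|_{\rm rc}$ by at least half on nonnegative arrays. Put
$$u=g^2+\frac rN\mathbf 1,\qquad w=\sum_{j\ge0}(S/\nu)^ju.$$
Then (b) holds. We have $[UV^\top]\le\gamma$, $\|UV^\top\|_\infty\le\gamma$, $r\le Kn\gamma$ and $1/n\le\gamma$. Hence
$$|w|_{\rm rc}\le C\gamma,\qquad \|w\|_\infty\le C\gamma^2,\qquad \|w\|_1\le4r,$$
with $C$ independent of $C'$. For large $C'$, condition (c) follows from (17) and (19).

Moreover, $\varrho^2\le Cr$, $w_a\ge r/N$, and $\kappa\le3\sqrt{L\theta}/\tau\le\sqrt p/\tau$. Since $L\le C\log n$ and $D\ge n^2$, Theorem 1 gives Theorem 2. □

For $\mathcal Q=\mathcal I$, the same computation with $\mathcal B=\mathcal I$ and $\Pi=0$ gives $\nu=O(\gamma)$, which is the rate of [5, 6].

**Proof of Corollary 2.** Comparison with an integral gives, for $s>0$,
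$$\frac1n\sum_{k=0}^{n-1}\frac{s^2}{s^2+\sin^2(\pi k/n)}\le C\Big(s+\frac1n\Big).\tag{21}$$
For Example 2, apply (21) with $s=\tau/\sin(\pi j/n)$ for $1\le j<n$. The terms with $j=0$ contribute $1/n$ to $\theta$. This gives $\theta(\tau)\le C(\tau\log n+1/n)$.

For a general bank, scale by the sum of the absolute values of all taps. The singular values then dominate $|q(z_1,z_2)|$, where $z_1,z_2$ range over the $n$th roots of unity and $q$ is a fixed nonzero polynomial of degree less than $\ell$ in each variable.

Let $0<\varepsilon\le1$. A univariate polynomial of degree at most $\ell$ with leading coefficient $c_0$ has modulus at least $|c_0|\varepsilon^\ell$ outside the $\varepsilon$-neighborhood of its roots. That neighborhood contains a fraction $O(\varepsilon+1/n)$ of the roots of unity. Apply this first to the leading coefficient of $q$ in $z_2$, and then to $q(z_1,\cdot)$. We find that $|q|\ge c\varepsilon^{2\ell}$ outside a fraction $O(\varepsilon+1/n)$ of the pairs. Taking $\varepsilon=\tau^\alpha$ gives
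$$\theta(\tau)\le C\big(\varepsilon+1/n+\tau^2\varepsilon^{-4\ell}\big)\le C(\tau^\alpha+1/n).$$

In both cases the stated condition on $p$ ensures $\gamma\le\tau^3$, and hence $1/n\le\gamma/\tau^2\le\tau$. Theorem 2 therefore applies when $c$ is small enough. □

## C. Proof of Proposition 1

**The transformation.** Let $m\to\infty$, with $p$ and $r$ fixed. The unknown matrix consists of columns $x_1,\dots,x_r,z\in\mathbb R^m$ and a block $y\in\mathbb R^{m\times m}$. Put
$$\iota=\mathbf 1/\sqrt m,\qquad P=I-\iota\iota^\top,\qquad Fv=v\iota^\top,\qquad s=50/\sqrt r,\qquad c=\sqrt{1-s^2}.$$
The map $Jv=(cv,sFv)$ is an isometry. Write $(Pz,y)=Jv+q$, with $q=(q_1,q_2)$ orthogonal to the range of $J$.

Let $\mathcal Q$ be block diagonal with the following blocks:

- the column $(\langle\iota,x_1\rangle,\langle\iota,z\rangle)^\top$ and the scalars $\langle\iota,x_j\rangle$ for $2\le j\le r$;
- the column $v$;
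- diagonal matrices listing the entries of $Px_1,\dots,Px_r$ and $q$.

This map is an isometry. Let $M_0$ have $x_j=\mathbf 1$, $z=0$ and $y=0$. Then $\mathcal Q(M_0)$ has rank $r$.

Take $\mathcal B=\mathcal Q$ and $w=g^2$, which equals $1/m$ on the $x_j$ and zero elsewhere. The map $\mathcal R$ replaces each of $x_1,\dots,x_r,z$ by its mean and annihilates $y$. For $a$ in the support of $w$, the matrices $B_a$ share a pattern with at most one entry in each row and column. Hence both sums in (c) have norm at most $1/m$. We obtain a splitting with $\nu=m^{-1/2}$, $\kappa\le1$ and $\varrho^2=r+m^{-1/2}$.

**The noise.** With probability tending to one, the observed fractions of each $x_j$, of $z$, and of each row of $y$ are uniformly $p+o(1)$. We work on this event. In particular, $\|F^\star\mathcal P_\Omega F-pI\|_2=o(1)$.

Let $z^\circ$ be a positive multiple of the indicator of the unobserved entries of $z$. Set $v^\circ=Pz^\circ/c$ and $y^\circ=sFv^\circ$. Choose the multiple so that $\|\mathcal P_\Omega y^\circ\|_F=1$. Then
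$$\|v^\circ\|_F=\frac{1+o(1)}{s\sqrt p}=\frac{1+o(1)}{50}\sqrt{r/p}.$$
Obtain $Y$ from $M_0$ by replacing its $y$ block with $y^\circ$.

**Every solution spends most of its residual on the $x_j$.** Let $\Omega_j$ be the observed part of $x_j$. Put $\Lambda_j=\sqrt m\,\mathbf 1_{\Omega_j}/|\Omega_j|$ and
$$R^2=\sum_j\|\Lambda_j\|_F^2=(1+o(1))\,r/p.$$
The vector $\Lambda_j-\iota$ is orthogonal to $\iota$ and has entries bounded by one. Hence
$$|\langle\iota,x_j\rangle|+\|Px_j\|_1\ge\langle\Lambda_j,x_j\rangle.$$
A point whose residual on the $x_j$ has total norm $\rho$ therefore has objective at least
$$r\sqrt m-R\rho+\|v\|_F+\|q\|_1.$$
On the other hand, the point
$$x_j=\Big(1-\frac{\sqrt m}{R|\Omega_j|}\Big)\mathbf 1,\qquad z=z^\circ,\qquad y=y^\circ$$
is feasible and has objective $r\sqrt m-R+R/50+o(1)$.

Every solution thus has $0.98-o(1)\le\rho\le1$ and $\|v\|_F+\|q\|_1=O(1)$. For large $m$, its residual on $(z,y)$ has norm at most $1/5$.

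**The error in $z$.** Both $F^\star q_2$ and $F^\star\mathcal P_\Omega q_2$ have norm at most $\|q\|_1/\sqrt m=o(1)$. Since $cq_1=-sF^\star q_2$, also $\|q_1\|_F=o(1)$. Applying $F^\star\mathcal P_\Omega$ to $y-y^\circ=sF(v-v^\circ)+q_2$ gives
$$sp\,\|v-v^\circ\|_F\le\sqrt p/5+o(1).$$
Put $A=\|Pz^\circ\|_F=c\|v^\circ\|_F$, which is at least $2$ for large $m$. It follows that $\|P(z-z^\circ)\|_F\le A/5+o(1)$.

Let $\hat p$ be the observed fraction of $z$. Then
$$\sqrt{\hat p}\,|\langle\iota,z-z^\circ\rangle|\le\|\mathcal P_\Omega(z-z^\circ)\|_F+\|P(z-z^\circ)\|_F\le0.3A+o(1).$$
The definition of $z^\circ$ gives $\sqrt{\hat p}\,\langle\iota,z^\circ\rangle=\sqrt{1-\hat p}\,A\ge0.7A$. Since $c\ge\sqrt3/2$, for large $m$ we obtain
$$\|\hat M-M_0\|_F\ge\langle\iota,z\rangle\ge(0.4-o(1))\frac A{\sqrt p}\ge\frac{\sqrt r}{200p}.\qquad\square$$

## D. Proof of Proposition 2

We construct an interpolant of the observations with small objective. Distances are circular. Let $k_0$ be the largest power of two not exceeding $1/p$, so that $k_0\le n/4$.

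For $a\in\Omega$, let $k(a)$ be the largest $k\in\{1,2,4,\dots,k_0\}$ such that $a$ is at distance at least $k$ from all other observed entries in its column, or from all other observed entries in its row. If $k(a)=k<k_0$, then both the row and the column contain another observation at distance less than $2k$. By independence,
$$\mathbb P\big(a\in\Omega,\ k(a)=k\big)\le16k^2p^3.\tag{22}$$
This also holds for $k=k_0$, because $k_0>1/(2p)$.

Fix a smooth function $\varphi$ supported in $[-1,1]$ with $\varphi(0)=1$. At each $a\in\Omega$, center the bump $(M_0)_a\,\varphi(\cdot/k(a))$ along the column of $a$ if that column has the required separation, and along its row otherwise. The sum $X$ of these bumps agrees with $M_0$ on $\Omega$.

Let $X_k$ be the sum of the column bumps of width $k$. Within a column, their centers are $k$-separated. Thus the bumps and their first two differences have bounded overlap. With $G=(I+k^2\nabla^\top\nabla)^{1/2}$, we get
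$$\|G\nabla X_k\|_F^2=\|\nabla X_k\|_F^2+k^2\|\nabla^2X_k\|_F^2\le\frac Ck\sum_{a\in\Omega:\,k(a)=k}(M_0)_a^2.$$
By (21), $\|G^{-1}\|_F^2\le Cn/k$. Therefore (22) and Jensen's inequality give
$$\mathbb E\|\nabla X_k\nabla^\top\|_*\le2\|G^{-1}\|_F\,\mathbb E\|G\nabla X_k\|_F\le C\sqrt{np^3}\,\|M_0\|_F.$$
The row bumps satisfy the same bound. Summing over the widths, we obtain for every $M_0$
$$\mathbb E\|\nabla X\nabla^\top\|_*\le C\sqrt{np^3}\,\log n\,\|M_0\|_F.\tag{23}$$

Now choose $r/2$ integer frequencies in $[n/4,n/2)$, together with their negatives. Let $M_0$ be the real orthogonal projector onto these Fourier modes. The matrix $\nabla M_0\nabla^\top$ is positive semidefinite, has the same range as $M_0$, and has nonzero eigenvalues at least $2$. Hence
$$\gamma=r/n,\qquad \|M_0\|_F=\sqrt r,\qquad \|\nabla M_0\nabla^\top\|_*\ge2r.$$
If $M_0$ solves the noiseless problem, then $\|\nabla X\nabla^\top\|_*\ge2r$. By (23) and Markov's inequality, this has probability at most $C\sqrt{np^3/r}\,\log n$. □
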